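\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A One-Step Proof that Chen's Relation\\ Characterises L\'evy Area}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model for Brownian L\'evy area can be trained without data, by asking that its output be invariant under Chen's relation. This rests on a theorem of Jelin\v{c}i\v{c}, Tao, Turner, Cass, Foster and Ni: a mean zero invariant distribution, whose first marginal has finite variance, is the law of a Brownian increment and its L\'evy area. Their proof expands the relation along a dyadic tree and then appeals to Donsker's theorem for rough paths.

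In this paper, we give a short proof under the same hypotheses. We couple the candidate area to the true area as closely as possible in $L^1$ and apply Chen's relation once. Minimality forces equality in the triangle inequality, and this forces the two areas to coincide. No approximation of L\'evy area, and no limit theorem for it, is needed.
\end{abstract}

\section{Introduction}

Numerical methods for a Stochastic Differential Equation (SDE)
\[
dX_t=f(X_t)\,dt+\sum_{i=1}^d g_i(X_t)\,dW^{(i)}_t
\]
see the driving Brownian motion $W$ through a few random variables per step. If these are only the increments $W_{s,t}\coloneqq W_t-W_s$, then the strong order cannot in general exceed $\frac12$ \cite{CC80}. The missing information is carried by the following iterated integrals.

\begin{definition}\label{def:area}
The \emph{L\'evy area} of $W$ on $[s,t]$ is the matrix $A_{s,t}\in\R^{d\times d}$ with entries
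\[
A^{(i,j)}_{s,t}\coloneqq\frac12\int_s^t\Big(W^{(i)}_{s,r}\,dW^{(j)}_r-W^{(j)}_{s,r}\,dW^{(i)}_r\Big).
\]
\end{definition}

Accurate samples of L\'evy area are expensive. The L\'evyGAN model of Jelin\v{c}i\v{c} et al.\ \cite{JTT} avoids them by comparing its own samples with concatenated pairs of its own samples, an operation called ``Chen-combine''. The main theorem behind this method \cite[Theorem 4.5]{JTT} says that only the true distribution passes the test.

Two arguments are given in \cite[Appendix B]{JTT}. The first proves the full theorem. It combines $2^N$ samples along a binary tree, telescopes the result, and identifies the leading term with the area of a piecewise linear random walk. The limit of this area is then supplied by the rough path invariance principle of Breuillard, Friz and Huesmann \cite{BFH09}. One could instead quote the central limit theorem on nilpotent Lie groups \cite{Tut64,CR78}, which has a recent Fourier-analytic proof due to B\'enard and Breuillard \cite{BB23}. In either case, the difficulty is contained in the quoted theorem. The second argument of \cite{JTT} is elementary. It runs two trees with the same increments, so that the quadratic terms cancel, and computes a variance. However, it proves a weaker statement, in which the area is assumed to have finite variance and the increment to be Gaussian.

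\subsection{Our contributions}

We prove the full theorem with a single application of Chen-combine to the areas. With first moments alone, the contraction factor $1/\sqrt2$ behind the variance computation is lost, and the triangle inequality only gives the factor $1$. Our observation is that the factor $1$ is enough. For an optimal coupling of two invariant laws, the triangle inequality must be an equality, so two independent copies of the error point in the same direction. For an error with mean zero, this is only possible if the error vanishes.

The tree, the telescoping sum, the identification of the discrete area and the invariance principle all disappear. Beyond elementary probability, we use only Prokhorov's theorem: a tight family of probability measures on $\R^n$ is relatively compact for weak convergence \cite[Theorem 5.1]{Bil99}.

Several ingredients are borrowed. Giving the two areas a common increment, so that the quadratic terms cancel, is the idea of the finite variance arguments in \cite{JTT}. Fill and Janson \cite{FJ00} use a similar cancellation, with iteration and a limit theorem, to classify the fixed points of the Quicksort transformation without assuming finite variance. Adding independent copies of an optimal coupling and examining the case of equality goes back to Tanaka \cite{Tan73}, who did so for the quadratic distance to a Gaussian; see also \cite{JS05}. Finally, Step 1 of the proof is P\'olya's characterisation of the Gaussian \cite{Pol23}, and Step 2 is the usual existence argument for optimal couplings \cite[Theorem 4.1]{Vil09}. We prove both in full.

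\subsection{Outline and Common Notation}

Section \ref{sec:chen} introduces Chen-combine and states the theorem, which is proved in Section \ref{sec:proof}. Section \ref{sec:conclusion} discusses other integrals of Brownian motion. For completeness, Appendix \ref{sec:error} derives the companion error bound of \cite{JTT} from the same identity. We use the following notation.
\begin{enumerate}[label=\arabic*)]
\item $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, on both $\R^d$ and $\R^{d\times d}$.
\item $v\wedge w\coloneqq v\otimes w-w\otimes v$ for $v,w\in\R^d$.
\item $\nu_\Sigma$ for the law of $(W_{0,1},A_{0,1})$ when $W$ is a Brownian motion with covariance matrix $\Sigma$. That is, $W=\Sigma^{1/2}B$ for a standard Brownian motion $B$, where $\Sigma$ may be singular.
\end{enumerate}

\section{Chen's Relation}\label{sec:chen}

\begin{definition}[Chen-combine \cite{JTT}]
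Let $\mu$ be a probability distribution on $\R^d\times\R^{d\times d}$, and let $(V_1,Z_1)$ and $(V_2,Z_2)$ be independent with law $\mu$. We write $T\mu$ for the law of
\begin{equation}\label{eq:combine}
(V_3,Z_3)\coloneqq\Big(\tfrac1{\sqrt2}(V_1+V_2),\ \tfrac12(Z_1+Z_2)+\tfrac14\,V_1\wedge V_2\Big).
\end{equation}
\end{definition}

The next proposition contains everything that we need to know about L\'evy area.

\begin{proposition}[Chen's relation \cite{Che57}]\label{prop:chen}
The law $\nu_\Sigma$ has mean zero and $T\nu_\Sigma=\nu_\Sigma$.
\end{proposition}

\begin{proof}
The It\^o integrals in Definition \ref{def:area} are square integrable with mean zero. Splitting them at time $\frac12$, and writing $W_{0,r}=W_{0,\frac12}+W_{\frac12,r}$ for $r\geq\frac12$, gives
\[
A_{0,1}=A_{0,\frac12}+A_{\frac12,1}+\tfrac12\,W_{0,\frac12}\wedge W_{\frac12,1}.
\]
So \eqref{eq:combine} sends the pairs $(\sqrt2\,W_{0,\frac12},2A_{0,\frac12})$ and $(\sqrt2\,W_{\frac12,1},2A_{\frac12,1})$ to $(W_{0,1},A_{0,1})$. These two pairs are independent, and each has law $\nu_\Sigma$ by Brownian scaling.
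\end{proof}

The main theorem is the converse.

\begin{theorem}[Chen-uniqueness {\cite[Theorem 4.5]{JTT}}]\label{thm:main}
Let $\mu$ be the law of a random variable $(V,Z)$ in $\R^d\times\R^{d\times d}$ with $\E V=0$, $\E Z=0$ and $\E|V|^2<\infty$. If $T\mu=\mu$, then $\mu=\nu_\Sigma$, where $\Sigma\coloneqq\E[V\otimes V]$.
\end{theorem}

\begin{remark}
As usual, $\E Z=0$ includes $\E|Z|<\infty$. No higher moment of $Z$ is assumed, and neither is antisymmetry. The covariance of the Brownian motion is left implicit in \cite{JTT}. It is necessarily that of $V$, so the Brownian motion is standard precisely when $\Sigma=I_d$.
\end{remark}

\section{Proof of Chen-Uniqueness}\label{sec:proof}

By a \emph{coupling} of two laws $\mu$ and $\nu$ on $\R^d\times\R^{d\times d}$, we will always mean a triple $(V,Z,A)$ with $(V,Z)\sim\mu$ and $(V,A)\sim\nu$. Thus the two areas share one increment.

\begin{proof}[Proof of Theorem \ref{thm:main}]
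Write $\nu=\nu_\Sigma$.

\smallskip
\noindent\textbf{Step 1: the increment is Gaussian.}
By \eqref{eq:combine}, the characteristic function $\varphi$ of $V$ satisfies $\varphi(u)=\varphi(u/\sqrt2)^2$. Its Taylor expansion at zero then gives, for each $u\in\R^d$,
\[
\varphi(u)=\varphi\big(2^{-n/2}u\big)^{2^n}=\Big(1-2^{-n-1}\langle u,\Sigma u\rangle+o(2^{-n})\Big)^{2^n}\xrightarrow[n\to\infty]{}e^{-\frac12\langle u,\Sigma u\rangle}.
\]
So $\mu$ and $\nu$ have the same first marginal. In particular they have a coupling: sample $V$, and then sample $Z$ and $A$ from their conditional laws given $V$.

\smallskip
\noindent\textbf{Step 2: choose a closest coupling.}
Since the laws of $(V,Z)$ and $(V,A)$ are prescribed, the set of laws of couplings is tight and weakly closed, hence compact by Prokhorov's theorem. The cost $\E|Z-A|$ is lower semicontinuous on this set, being the supremum over $k$ of the continuous functionals $\E\min(|Z-A|,k)$. It therefore attains a minimum $m\leq\E|Z|+\E|A|<\infty$.

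\smallskip
\noindent\textbf{Step 3: combine it with itself.}
Let $(V_1,Z_1,A_1)$ and $(V_2,Z_2,A_2)$ be independent copies of a minimising coupling. Define $(V_3,Z_3)$ by \eqref{eq:combine}, and likewise $A_3\coloneqq\frac12(A_1+A_2)+\frac14V_1\wedge V_2$. As $T\mu=\mu$ and $T\nu=\nu$, the triple $(V_3,Z_3,A_3)$ is again a coupling of $\mu$ and $\nu$. The errors $D_i\coloneqq Z_i-A_i$ have mean zero and satisfy
\begin{equation}\label{eq:average}
D_3=\tfrac12(D_1+D_2).
\end{equation}
By minimality and the triangle inequality,
\[
m\leq\E|D_3|=\tfrac12\,\E|D_1+D_2|\leq\tfrac12\,\E\big[|D_1|+|D_2|\big]=m.
\]
Hence $|D_1+D_2|=|D_1|+|D_2|$ almost surely, and squaring gives $|D_1||D_2|=\langle D_1,D_2\rangle$. Since $D_1$ and $D_2$ are independent and integrable, we may take expectations to obtain
\[
m^2=\E\big[|D_1||D_2|\big]=\E\langle D_1,D_2\rangle=\langle\E D_1,\E D_2\rangle=0.
\]
Thus $Z_1=A_1$ almost surely, and $\mu=\nu$.
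\end{proof}

\begin{remark}
Let $\mu\neq\nu_\Sigma$ be any mean zero law with first marginal $\NN(0,\Sigma)$. Then $m>0$, and Step 3 produces a coupling of $T\mu$ and $\nu_\Sigma$ with cost strictly less than $m$, since equality would again give $m=0$. So one Chen-combine moves every such law strictly closer to the truth, even if its variance is infinite.
\end{remark}

\begin{remark}\label{rem:sharp}
The assumption on $Z$ cannot be dropped. Let $M\neq0$ be a fixed matrix, and let $S$ be either a non-zero constant or a standard Cauchy variable independent of $W$. The average of two independent copies of $S$ has the law of $S$, so the law of $(W_{0,1},A_{0,1}+SM)$ is also invariant under $T$. The same phenomenon occurs in \cite{FJ00}.
\end{remark}

\section{Conclusion and Open Directions}\label{sec:conclusion}

We have seen that Chen-uniqueness reduces to the case of equality in the triangle inequality. Steps 2 and 3 never use the form of the term $V_1\wedge V_2$, only that it is a function of the shared variables. They therefore apply to other integrals of Brownian motion.

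For example, \cite[Section 7]{JTT} trains a generator for $C=\int_0^1W_r^2\,dr$ conditional on the pair $V=(W_{0,1},H_{0,1})$, where $d=1$ and $H_{0,1}=\int_0^1W_r\,dr-\frac12W_{0,1}$. The rescaled concatenation rule has the form $V_3=F(V_1,V_2)$ and $C_3=\frac14(C_1+C_2)+G(V_1,V_2)$, and Step 3 becomes $m\leq m/2$. So the true law is the only integrable invariant law with the correct $V$-marginal.

We have not treated non-integrable areas. In view of Remark \ref{rem:sharp}, it would be interesting to find an equally short description of all the fixed points of $T$, in the spirit of \cite{FJ00}.

\appendix

\section{Proof of the Chen Error Bound}\label{sec:error}

The second theoretical result of \cite{JTT} is a quantitative form of uniqueness for laws with finite variance. It is not used above, and the proof below is their argument in condensed form. For square integrable laws $\mu$ and $\mu'$ with the same first marginal, set
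\[
\rho(\mu,\mu')\coloneqq\inf\big(\E|Z-Z'|^2\big)^{1/2}<\infty,
\]
where the infimum is over their couplings $(V,Z,Z')$ in the sense of Section \ref{sec:proof}.

\begin{theorem}[Chen error bound {\cite[Theorem B.4]{JTT}}]
If $\mu$ is square integrable, with mean zero and first marginal $\NN(0,\Sigma)$, then
\[
\rho(\mu,\nu_\Sigma)\leq\big(2+\sqrt2\,\big)\,\rho(\mu,T\mu).
\]
\end{theorem}

\begin{proof}
The laws $\mu$, $T\mu$ and $\nu_\Sigma$ are square integrable and have the same first marginal. Given couplings $(V,Z,Z')$ of $\mu,T\mu$ and $(V,Z',A)$ of $T\mu,\nu_\Sigma$, we can realise both on one space by sampling $Z$ and $A$ conditionally on $(V,Z')$. Minkowski's inequality then gives
\[
\rho(\mu,\nu_\Sigma)\leq\rho(\mu,T\mu)+\rho(T\mu,\nu_\Sigma).
\]
Next, combine two independent copies of any coupling of $\mu$ and $\nu_\Sigma$ as in Step 3. The result is a coupling of $T\mu$ and $\nu_\Sigma$. As $D_1$ and $D_2$ are independent with mean zero, \eqref{eq:average} gives $\E|D_3|^2=\frac12\E|D_1|^2$. Hence $\rho(T\mu,\nu_\Sigma)\leq\rho(\mu,\nu_\Sigma)/\sqrt2$, and the claim follows from $(1-1/\sqrt2)^{-1}=2+\sqrt2$.
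\end{proof}

\end{document}
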